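# How Many Topics Does Regularized Latent Semantic Indexing Need? Tight Bounds on the Price of Fixing the Number of Topics

Claude

*Autonomous unpublished manuscript*

Regularized Latent Semantic Indexing (RLSI) factorizes a term-document matrix with an $\ell_1$ penalty on topics and a squared $\ell_2$ penalty on document representations. The number of topics $K$ is fixed in advance. We determine how much the optimal objective value can be improved, in the worst case, by lifting this restriction. Suppose that at most $r$ singular values of the matrix exceed a threshold set by the regularization parameters, and that $K\ge r$. We show that the relative excess of the best $K$-topic model is at most $2(r^2/K)^{1/3}e^{-K/(81r^2)}$. We also show that every global minimizer has $O(r^2\log 2r)$ nonzero topics, whatever the numbers of terms and documents. For sufficiently large $r$, and every $K$ from $r$ up to a constant multiple of $r^2\log r$, we construct nonnegative matrices with $r$ documents that match the first bound, apart from its leading constant and the constant in its exponent. Hence the worst-case number of topics at the optimum is $\Theta(r^2\log r)$, and the logarithm is necessary. The results concern globally optimal objective values. The examples are random matrices whose entries are large relative to the regularization.

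Categories and Subject Descriptors: H.3 [**Information Storage and Retrieval**]: Content Analysis and Indexing

General Terms: Theory

Additional Key Words and Phrases: Topic Modeling, Regularization, Matrix Factorization, Lower Bounds

## 1. INTRODUCTION

Latent Semantic Indexing (LSI) [Deerwester et al. 1990] has a simple rule for when to stop adding topics. A term-document matrix of rank $r$ is fitted optimally by $r$ topics. Wang et al. [2013] gave up the orthogonality behind this rule to obtain a model that can be trained in parallel. Their method, RLSI, penalizes the $\ell_1$ norm of the topics and the squared $\ell_2$ norm of the document representations. One sweep of its topic update takes time of order $MK^2$ for $M$ terms and $K$ topics. It therefore matters how much is lost by keeping $K$ small, and whether the right $K$ must grow with the vocabulary.

A short calculation suggests the scale of the answer. Take $M$ terms whose occurrence profiles are random unit vectors in $\mathbb R^r$. Giving each term its own topic incurs a penalty of order $M$. Expressing all terms in a common orthogonal basis of $r$ profiles incurs a penalty of order $(Mr)^{2/3}$. The two meet at $M=r^2$, so one might expect RLSI to use up to order $r^2$ topics and no more.

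This guess is right for constant-factor approximation and wrong for the optimum. A collection can contain order $\log r$ bands of terms with geometrically decreasing weights, and each band can demand order $r^2$ further topics.

Our results are stated in terms of the number of singular values above a threshold, so they also cover matrices of full rank. When this number is at most $r$, we prove that:

1) for $K\ge r$, the relative cost of using only $K$ topics decays like $(r^2/K)^{1/3}$ until $K$ reaches order $r^2$, and exponentially in $K/r^2$ afterwards;

2) no global minimizer has more than $O(r^2\log 2r)$ nonzero topics;

3) for large $r$, both statements are sharp up to constants (including the one in the exponent), already for nonnegative matrices with $r$ documents.

The main difficulty lies in the third item. The lightest band contributes a vanishing share of the objective, so a lower bound that loses a constant factor cannot detect it. We bound the nonconvex objective from below with polynomially small relative error.

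Section 2 reviews earlier work and Section 3 states the theorems. Sections 4 and 5 establish the upper and lower bounds, with the probabilistic arguments deferred to the Appendix. Section 6 discusses their scope and Section 7 concludes.

## 2. RELATED WORK

### 2.1. The Size of Regularized Factorizations

With squared $\ell_2$ penalties on both factors, the induced penalty is the trace norm, and as many components as the rank suffice [Srebro et al. 2005]. Fan et al. [2019] showed that the same number suffices when one factor is charged the unsquared $\ell_2$ norms of its columns. The induced penalty is then the sum of the $2/3$ powers of the singular values. RLSI has the same exponent $2/3$, but its $\ell_1$ norm is not invariant under rotation.

At the other extreme, Bach et al. [2008] studied the squared $\ell_1$ norm of each column, paired with the squared $\ell_2$ norm. There it is optimal to give each row of the data its own component. Our results locate RLSI between these two cases.

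General bounds on the number of components come from linear dependence. Savarese et al. [2019] used such an argument for concave penalties. Shenouda et al. [2024] bounded the sufficient width of a network layer under weight decay by a product of two ranks. For RLSI, linear dependence gives the bound $M\cdot\operatorname{rank}(D)$ for a term-document matrix $D$, which grows with the vocabulary. The analogous question for nuclear representations of operators was studied by Pełczyński and Tomczak-Jaegermann [1988]. Loss of features under weight penalties has been reported for sparse autoencoders [Jedryszek and Crook 2026]. We know of no published vocabulary-independent bound, or matching lower bound, for the $\ell_1$–$\ell_2$ objective of RLSI.

### 2.2. Techniques

Discretization by unbiased randomization goes back to Maurey [Pisier 1981]. Playing random vectors against all convex hulls of few points is in the spirit of Gluskin [1981] and Carl and Pajor [1988]. We weight a union bound by code lengths, as in Barron and Cover [1991]. The polynomial factor in our upper bound uses Stechkin's tail estimate (see [DeVore 1998]). Our count of scales per dimension resembles the analysis of outlier removal by Dunagan and Vempala [2004].

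## 3. PROBLEM FORMULATION AND MAIN RESULTS

Let $D\in\mathbb R^{M\times N}$ be a term-document matrix and let $\lambda_1,\lambda_2>0$. RLSI minimizes

$$F(U,V)=\|D-UV\|_F^2+\lambda_1\|U\|_1+\lambda_2\|V\|_F^2 \tag{1}$$

over $U\in\mathbb R^{M\times K}$ and $V\in\mathbb R^{K\times N}$. Here $\|\cdot\|_1$ is the sum of the absolute values of all entries. Topic $k$ consists of the column $u_k$ of $U$ and the row $\bar v_k^T$ of $V$. It is *active* if $u_k\neq0$. We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product. Logarithms are natural unless marked otherwise.

The function $F$ is coercive, so it has a minimum, which we denote by $\mathrm{OPT}_K(D)$. Let $\mathrm{OPT}(D)=\inf_K\mathrm{OPT}_K(D)$. The *effective rank* of $D$ is the number of its singular values $\sigma$ with $\sigma^2>\lambda_1\sqrt{\lambda_2}/2$.

**Theorem 3.1.** *Let $r\ge1$ be an integer and let $D$ have effective rank at most $r$.*

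*(a) For every $K\ge r$,*

$$\mathrm{OPT}_K(D)\le\Big(1+2\,(r^2/K)^{1/3}\,e^{-K/(81r^2)}\Big)\mathrm{OPT}(D).$$

*(b) For every $K$, each global minimizer of Eq. (1) has at most $c_0r^2\log 2r$ active topics, where $c_0$ is an absolute constant.*

**Theorem 3.2.** *There are absolute constants $c_1,c_2,c_3,r_0>0$ with the following property. For all $\lambda_1,\lambda_2>0$ and all integers $r\ge r_0$ and $r\le K\le c_1r^2\log r$, some nonzero nonnegative matrix $D$ with $r$ columns satisfies*

$$\mathrm{OPT}_K(D)\ge\Big(1+c_2\,(r^2/K)^{1/3}\,e^{-c_3K/r^2}\Big)\mathrm{OPT}(D).$$

Taking $K=\lfloor c_1r^2\log r\rfloor$ gives a collection on which every model attaining $\mathrm{OPT}(D)$ has more than $c_1r^2\log r$ active topics. Table I summarizes the two theorems.

Table I. Worst case of $\mathrm{OPT}_K/\mathrm{OPT}-1$ at effective rank at most $r$, for large $r$.

| Number of topics | Relative excess |
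|---|---|
| $r\le K\le 8r^2$ | $\Theta\big((r^2/K)^{1/3}\big)$ |
| $8r^2\le K\le c_1r^2\log r$ | $\exp(-\Theta(K/r^2))$ |
| $K\ge c_0r^2\log 2r$ | $0$ |

We now normalize the parameters. Substitute $U=\alpha U'$, $V=\beta V'$ and $D=\alpha\beta D'$, where $\alpha^2=\lambda_2$ and $\beta^2=\lambda_1/(2\sqrt{\lambda_2})$, and divide $F$ by $\alpha^2\beta^2$. This reduces both theorems to the case

$$\lambda_1=2,\qquad\lambda_2=1,$$

which we assume from now on. The effective rank then counts the singular values above $1$.

Write $\operatorname{pen}(U,V)=2\|U\|_1+\|V\|_F^2$. By the arithmetic-geometric mean inequality, for nonzero factors,

$$\min_{t>0}\operatorname{pen}(tU,V/t)=3\big(\|U\|_1\|V\|_F\big)^{2/3}. \tag{2}$$

## 4. UPPER BOUNDS

### 4.1. Exchanging Topics

We start with two standard facts.

**Lemma 4.1.** *At a global minimizer of Eq. (1), $\|u_k\|_1=\|\bar v_k\|_2^2$ for every $k$, and at most $MN$ topics are active. In particular $\mathrm{OPT}(D)$ is attained, and it is positive if $D\ne0$.*

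PROOF. Replace topic $k$ by $(tu_k,\bar v_k/t)$ and differentiate at $t=1$. This gives the first claim. Denote the common value by $p_k$.

Suppose that $\sum_k b_ku_k\bar v_k^T=0$ is a nontrivial relation among the active topics. For small $|t|$, multiply $u_k$ by $(1+tb_k)^{2/3}$ and $\bar v_k$ by $(1+tb_k)^{1/3}$. The product $UV$ is unchanged. The penalty becomes $3\sum_kp_k(1+tb_k)^{2/3}$, which is strictly concave in $t$ and cannot be minimal at $0$. So the matrices $u_k\bar v_k^T$ of the active topics are linearly independent. □

For the rest of this section, $(U,V)$ attains $\mathrm{OPT}=\mathrm{OPT}(D)$. We discard its inactive topics and order the remaining $L$ topics so that $p_1\ge\dots\ge p_L>0$. We may assume $L\ge1$.

Let $P$ be the orthogonal projector onto the right singular vectors of $D$ with singular value above $1$. Put $z_k=P\bar v_k$, so that $\|z_k\|_2^2\le p_k$. The remainder $E=D(I-P)$ has operator norm at most $1$. Define

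$$g(U)=\min_Y\big(\|E-UY\|_F^2+\|Y\|_F^2\big)=\langle E,(I+UU^T)^{-1}E\rangle .$$

Appending columns to $U$ cannot increase $g$, and zero columns do not affect it. With $H=(I+UU^T)^{-1}$, the gradient of $g$ is $-2HEE^THU$. The singular values of $HU$ have the form $s/(1+s^2)\le1/2$, so the gradient has operator norm at most $1$. Its entries are therefore at most $1$ in absolute value, and

$$|g(U')-g(U)|\le\|U'-U\|_1 \tag{3}$$

for matrices of equal size.

The squared norms in $F$ split along $P$ and $I-P$, and the minimizing $Y$ above satisfies $YP=0$. Hence, whenever $V'=V'P$ and $U'V'=UVP$,

$$\min_{V''}F(U',V'')\le \mathrm{OPT}+\operatorname{pen}(U',V')-\operatorname{pen}(U,VP)+g(U')-g(U). \tag{4}$$

**Lemma 4.2.** *Let $T$ be a set of topics and let $p(T)=\sum_{k\in T}p_k$. Suppose that for each $k\in T$,*

$$z_k=\sum_{l\notin T}a_{kl}z_l+y_k^{(1)}+y_k^{(2)},\qquad \sum_{l\notin T}|a_{kl}|\le\eta .$$

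*For $i=1,2$, suppose that the vectors $y_k^{(i)}$ have squared norm at most $q_i$ and lie in a common subspace of $\operatorname{range}(P)$ of dimension at most $d_i$. Then some model with at most $L-|T|+d_1+d_2$ topics has objective value at most*

$$\mathrm{OPT}-(1-3\eta)\,p(T)+3\sum_{i=1}^2\big(d_i^2\,q_i\,p(T)^2\big)^{1/3}.$$

PROOF. Start from $(U,VP)$. Delete the topics in $T$, and add $\sum_{k\in T}a_{kl}u_k$ to each remaining $u_l$. The penalty changes by at most $(-2+2\eta)p(T)$. By Eq. (3), $g$ rises by at most $(1+\eta)p(T)$.

To restore the product $UVP$, we must add $Z_i=\sum_{k\in T}u_k(y_k^{(i)})^T$ for $i=1,2$. Nothing is needed if $Z_i=0$. Otherwise, let the columns of $Q_i$ be an orthonormal basis of the $i$th subspace. Then $Z_i=(Z_iQ_i)Q_i^T$, where

$$\|Z_iQ_i\|_1\le\sum_{k\in T}p_k\|Q_i^Ty_k^{(i)}\|_1\le\sqrt{d_iq_i}\;p(T),\qquad\|Q_i\|_F^2\le d_i .$$

Append these factors, rescaled as in Eq. (2), and apply Eq. (4). □

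### 4.2. The Rate of Decay

PROOF OF THEOREM 3.1(a). Let $t_j=\sum_{k>j}p_k$, and note that $3t_0\le\mathrm{OPT}$. For $0\le j<L$, apply Lemma 4.2 to $T=\{k>j\}$ with $y_k^{(1)}=z_k$, $d_1=r$, $q_1=p_{j+1}$ and $\eta=d_2=0$. It gives

$$0\le\mathrm{OPT}_{j+r}-\mathrm{OPT}\le-t_j+3\big(r^2p_{j+1}t_j^2\big)^{1/3}. \tag{5}$$

It follows that $p_{j+1}\ge t_j/(27r^2)$, and by induction $t_j\le t_0e^{-j/(27r^2)}$. Also $p_{j+1}\le t_0/(j+1)$. Substituting these upper bounds into Eq. (5) yields

$$\mathrm{OPT}_{j+r}-\mathrm{OPT}\le\Big(\frac{r^2}{j+1}\Big)^{1/3}e^{-2j/(81r^2)}\,\mathrm{OPT}.$$

This also holds, trivially, for $j\ge L$. If $K\ge2r$, the choice $j=K-r\ge K/2$ proves the claim.

Now let $r\le K<2r$. Let the columns of $Q$ be an orthonormal basis of the column space of $VP$. There are at most $r$ of them, and each row of $Q$ has $\ell_2$ norm at most $1$. Thus $\|UQ\|_1\le\sqrt r\,t_0$ and $\|Q^TVP\|_F^2\le t_0$.

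Deleting all topics does not increase $\operatorname{pen}+g$, by Eq. (3). Appending the rescaled pair $(UQ,Q^TVP)$ then restores the product at penalty at most $3r^{1/3}t_0$. By Eq. (4), the relative excess is at most

$$r^{1/3}\le(2r^2/K)^{1/3}\le2(r^2/K)^{1/3}e^{-K/(81r^2)}.\qquad\square$$

### 4.3. The Cutoff

Exponential decay still allows arbitrarily many tiny topics. To exclude them, we show that each dimension can support topics at only logarithmically many scales.

PROOF OF THEOREM 3.1(b). Put $S=\sum_kz_kz_k^T$, $\eta=1/(125r)$ and $\Lambda=L/\eta^2$. Fix an integer power $p$ of two for which $T=\{k:p/2<p_k\le p\}$ is nonempty.

For $k\in T$, split $z_k=z_k^{\rm lo}+z_k^{\rm mid}+z_k^{\rm hi}$ along the eigenspaces of $S$ with eigenvalues in $[0,p/\Lambda]$, $(p/\Lambda,\Lambda p]$ and $(\Lambda p,\infty)$, respectively. Let $d_p$ be the dimension of the middle space.

Set $a_{kl}=z_l^TS^\dagger z_k^{\rm hi}$, where $S^\dagger$ is the pseudoinverse. Then

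$$\sum_{l=1}^La_{kl}z_l=z_k^{\rm hi},\qquad\sum_{l=1}^La_{kl}^2=(z_k^{\rm hi})^TS^\dagger z_k^{\rm hi}\le\frac1\Lambda ,$$

so $\sum_l|a_{kl}|\le\sqrt{L/\Lambda}=\eta$. Since $z_kz_k^T\preceq S$, we also have

$$\|z_k^{\rm lo}\|_2^4\le(z_k^{\rm lo})^TSz_k^{\rm lo}\le(p/\Lambda)\|z_k^{\rm lo}\|_2^2,$$

so $\|z_k^{\rm lo}\|_2\le\eta\sqrt p$.

Apply Lemma 4.2 with $y_k^{(1)}=z_k^{\rm mid}$ and $y_k^{(2)}=z_k^{\rm lo}+\sum_{l\in T}a_{kl}z_l$. We may take $(d_1,q_1)=(d_p,p)$ and $(d_2,q_2)=(r,4\eta^2p)$. The new objective value is at least $\mathrm{OPT}$, and $p\le2p(T)/|T|$. Dividing by $p(T)$ gives

$$1-3\eta\le3\big(2d_p^2/|T|\big)^{1/3}+3(8r^2\eta^2)^{1/3}.$$

The last term equals $0.24$ and $3\eta\le0.024$. Hence $|T|\le140d_p^2\le140rd_p$.

The matrix $S$ has at most $r$ positive eigenvalues. Each lies in $(p/\Lambda,\Lambda p]$ for at most $2\log_2\Lambda+1$ powers $p$ of two. Summing over $p$, we obtain $L\le140r^2(2\log_2\Lambda+1)$. With $x=L/r^2$, this implies

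$$x\le140\,(29+8\log_2r+2\log_2x).$$

Since $280\log_2x\le x/2+O(1)$, we conclude that $L\le c_0r^2\log2r$.

Finally, consider any $K$. If $K\le c_0r^2\log2r$, there is nothing to prove. Otherwise $\mathrm{OPT}_K=\mathrm{OPT}$, so the argument applies to every $K$-topic global minimizer. □

## 5. LOWER BOUNDS

### 5.1. Reduction to Exact Factorization

Let $\Phi_K(X)$ be the infimum of $\operatorname{pen}(U,V)$ over all factorizations $X=UV$ with at most $K$ topics, or $\infty$ if there is none. Concatenating factors shows that $\Phi_{K+K'}(X+X')\le\Phi_K(X)+\Phi_{K'}(X')$.

**Lemma 5.1.** *Let $X\in\mathbb R^{M\times r}$ have entries $\pm a_m/\sqrt r$ in row $m$, where $a_m>0$. Put $b=3(\sum_ma_m)^{2/3}$ and $Y=X+a\mathbf 1^T/\sqrt r$. Suppose that $K\ge r$ and $\Phi_{K+1}(X)>b$. Then $Y$ is nonzero and nonnegative, and*

$$\liminf_{t\to\infty}\frac{\mathrm{OPT}_K(t^3Y)}{\mathrm{OPT}(t^3Y)}\ge\frac{\Phi_{K+1}(X)-b}{3\sum_ma_m^{2/3}+b}.$$

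PROOF. Nonnegativity is immediate. By Eq. (2), $\Phi_1(\pm a\mathbf 1^T/\sqrt r)\le b$, and one topic per row gives $\Phi_M(X)\le3\sum_ma_m^{2/3}$. Therefore

$$\Phi_K(Y)\ge\Phi_{K+1}(X)-b>0,\qquad\Phi_{M+1}(Y)\le3\sum_ma_m^{2/3}+b .$$

In particular $Y\neq0$. For $D=t^3Y$ we have

$$t^{-2}F(t^2U,tV)=t^4\|Y-UV\|_F^2+\operatorname{pen}(U,V).$$

Thus $t^{-2}\mathrm{OPT}(t^3Y)\le\Phi_{M+1}(Y)$. The $K$-topic minimum of the right side is at most $\Phi_K(Y)$, which is finite because $K\ge r$. Its minimizers are therefore bounded, and all their limit points as $t\to\infty$ factorize $Y$ exactly. Hence $\liminf t^{-2}\mathrm{OPT}_K(t^3Y)\ge\Phi_K(Y)$. □

### 5.2. Hard Collections

The first construction has a single band of terms. With eight times as many terms as topics, no model beats a common orthogonal basis by more than a constant factor.

**Proposition 5.2.** *For all integers $r,K\ge1$ and $M=8K$, there is $X\in\{\pm1/\sqrt r\}^{M\times r}$ with $\Phi_K(X)\ge0.03\,(Mr)^{2/3}$.*

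The second construction has $J\ge1$ bands of $n$ terms each. Set

$$n=\lfloor r^2/3000\rfloor,\quad M=nJ,\quad w_j=4^{1-j},\quad w=w_J,\quad W=n\sum_{j=1}^Jw_j\le\frac{4n}3. \tag{6}$$

Rows in band $j$ will have norm $w_j^{3/2}$, so one topic per term costs $3W$.

**Proposition 5.3.** *Let $r$ exceed a sufficiently large absolute constant, and let $w\ge r^{-1/50}$. There is $X\in\mathbb R^{M\times r}$, with entries $\pm w_j^{3/2}/\sqrt r$ in band $j$, such that*

$$\Phi_K(X)\ge3W+wM/4\qquad\text{for all }K\le M/24 .$$

Both propositions are proved in the Appendix.

PROOF OF THEOREM 3.2. First let $K\le10^{-12}r^2$. Apply Proposition 5.2 with $K+1$ topics, so that $M=8(K+1)\le16K$. In Lemma 5.1 we have $a_m=1$ and $b\le3M$. Since $(r^2/K)^{1/3}\ge10^4$, the fraction in that lemma is at least

$$\frac{0.03(Mr)^{2/3}-3M}{6M}\ge0.005\Big(\frac{r^2}{16K}\Big)^{1/3}-\frac12>1+0.001\Big(\frac{r^2}K\Big)^{1/3}.$$

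Next let $10^{-12}r^2<K\le c_1r^2\log r$, where $c_3=10^5\log4$ and $c_1=1/(50c_3)$. Choose $J=\lceil24(K+1)/n\rceil$. Then $K+1\le M/24$. For large $r$ we have $J-1\le10^5K/r^2$, so

$$w\ge e^{-c_3K/r^2}\ge r^{-1/50}.$$

Take $X$ from Proposition 5.3. Here $b\le3r^{4/3}=o(wn)$. For large $r$, the fraction in Lemma 5.1 is therefore at least

$$1+\frac{wM/4-2b}{3W+b}\ge1+\frac w{25}>1+10^{-6}\Big(\frac{r^2}K\Big)^{1/3}e^{-c_3K/r^2}.$$

In both cases $D=t^3Y$, with $t$ large enough, proves the theorem with $c_2=10^{-6}$. □

## 6. DISCUSSIONS

### 6.1. Global Minimizers vs. Fixed Points

Theorem 3.2 bounds every $K$-topic model, so it applies to batch, online and distributed training alike. Theorem 3.1(b), in contrast, does not extend to fixed points of alternating minimization.

To see this, take pairwise nonparallel unit vectors $\xi_1,\dots,\xi_M\in\mathbb R^2$, and let $D$ have rows $2\xi_m^T$. Put $U=I$ and $V=D/2$. Then $V$ is the ridge solution for $U$. The residual of row $m$ is $\xi_m$, and $|\langle\xi_m,\xi_k\rangle|\le1$ with equality only for $k=m$. So $U$ is the unique lasso solution for $V$. This fixed point has $M$ active topics and objective value $4M$. Rescaling the factorization $D=D\,I_2$ gives objective value at most $3(4M)^{2/3}$ with two topics.

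### 6.2. Penalties vs. Constraints

By transposition, our results also hold for the variant with $\ell_2$ on topics and $\ell_1$ on documents, with the roles of terms and documents exchanged. Wang et al. [2013] identify that variant with sparse coding, which constrains the norm of each atom. The two formulations differ once the number of topics is free.

In our orientation, the constrained problem minimizes $\|D-UV\|_F^2+\lambda\|U\|_1$ subject to $\|\bar v_k\|_2\le1$. As in Bach et al. [2008], a reconstructed row $x$ costs at least $\lambda\|x\|_2$, with equality only if the atoms it uses are parallel to it. Suppose that $K\ge M$, and that the rows of $D$ are pairwise nonparallel and longer than $\lambda/2$. Then every constrained minimizer uses at least $M$ topics, even at rank two. By Theorem 3.1(b), the penalized problem uses a bounded number at rank two, for all $\lambda_1,\lambda_2>0$.

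### 6.3. Limitations

We compare objective values and make no claim about retrieval accuracy. The trade-off covers only $K\ge r$. The hard collections are dense random Boolean matrices with large row weights. We have not optimized the constants, and our $r_0$ is far beyond practical sizes, so Theorem 3.2 is a statement about growth rates.

## 7. CONCLUSIONS

Replacing orthogonality by $\ell_1$ and $\ell_2$ regularization raises the worst-case number of topics at the optimum from $r$ to $\Theta(r^2\log r)$. The upper bound does not depend on the size of the vocabulary. For large $r$, using only $r$ topics can cost a factor of order $r^{1/3}$, and order $r^2$ topics are necessary and sufficient to guarantee a constant factor.

Two questions remain open. One is the exact constant in the exponential phase. The other is the corresponding trade-off for collections in which each term occurs in only a few documents.

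## APPENDIX

We collect three tools and prove Proposition 5.2. Two lemmas then lead to the proof of Proposition 5.3.

### A.1. Tools

*Rounding.* To round $u$ with step $\tau$, replace it by one of the two neighboring multiples of $\tau$, chosen at random so that the result $\hat u$ has mean $u$. Writing $|u|=\tau(i+f)$ with $i$ an integer and $0\le f<1$, we get

$$\mathbb E|\hat u|=|u|,\qquad\operatorname{Var}\hat u=\tau^2f(1-f)\le\min\{\tau^2/4,\ \tau|u|\}.$$

If the entries of $U$ are rounded independently, then for fixed $Y$ and $V$,

$$\mathbb E\|Y-\hat UV\|_F^2=\|Y-UV\|_F^2+\sum_{m,k}\operatorname{Var}(\hat u_{mk})\,\|\bar v_k\|_2^2. \tag{7}$$

*Counting.* For $\alpha>0$, let

$$\psi(\alpha)=\log\sum_{z\in\mathbb Z}e^{-\alpha|z|}=\log\Big(1+\frac2{e^\alpha-1}\Big).$$

For $\alpha\ge6$ we have $\psi(\alpha)\le3e^{-\alpha}$. From $\log(1+x)\le\min\{\sqrt x,x\}$ and $e^\alpha-1\ge\max\{\alpha,\alpha^2/2\}$, we get $\alpha\psi(\alpha)\le\min\{\sqrt{2\alpha},4/\alpha\}$. Splitting at $\alpha=1$ shows that every positive geometric sequence $(\alpha_i)$ of ratio $1/4$ satisfies

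$$\sum_i\alpha_i\psi(\alpha_i)\le2\sqrt2+16/3<9. \tag{8}$$

*Concentration.* A vector $\xi$ of independent uniform signs satisfies $\mathbb Ee^{\langle a,\xi\rangle}\le e^{\|a\|_2^2/2}$. It also satisfies the Hanson–Wright inequality [Rudelson and Vershynin 2013, Theorem 1.1]: there is an absolute constant $c>0$ such that, for every nonzero square matrix $Q$ and every $t>0$,

$$\Pr\big(|\xi^TQ\xi-\operatorname{tr}Q|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|Q\|_F^2},\frac t{\|Q\|_{\rm op}}\Big\}\Big). \tag{9}$$

### A.2. One Band

PROOF OF PROPOSITION 5.2. Put $\delta=10^{-3}$ and $\tau_k=\max\{1,k/r\}$. Let $\mathcal G$ be the set of $M\times K$ matrices of $\ell_1$ norm at most $4\delta Mr$ whose $k$th column has entries in $\tau_k\mathbb Z$.

Each $A\in\mathcal G$ satisfies $1\le e^{24\delta Mr-6\|A\|_1}$. Summing over the whole grid, and using $\sum_ke^{-6\tau_k}\le\frac76re^{-6}$, we obtain

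$$\log|\mathcal G|\le24\delta Mr+M\sum_k\psi(6\tau_k)\le0.04Mr .$$

Let $H$ be the orthogonal projector onto the column space of a member of $\mathcal G$. Its rank is at most $M/8$. For a uniform sign vector $\xi$ and an independent standard Gaussian vector $\zeta$,

$$\mathbb Ee^{\|H\xi\|_2^2/4}=\mathbb Ee^{\langle H\zeta,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|H\zeta\|_2^2/4}\le2^{M/16}.$$

Choose $X$ uniformly from $\{\pm1/\sqrt r\}^{M\times r}$. Its columns are independent, so

$$\Pr\big(\|HX\|_F^2\ge M/2\big)\le e^{-Mr/8}\,2^{Mr/16}\le e^{-0.08Mr}.$$

Since $\|X\|_F^2=M$, a union bound gives an $X$ such that

$$\|X-AV\|_F^2>M/2\qquad\text{for all }A\in\mathcal G\text{ and all }V. \tag{10}$$

Suppose that $X=UV$ with $K$ topics and $\|U\|_1\|V\|_F\le\delta Mr$. Rescale so that $\|V\|_F=1$, and sort the topics so that $\|\bar v_k\|_2^2\le1/k$. Round column $k$ of $U$ with step $\tau_k$. In Eq. (7), bound the variance by $1/4$ for $k\le r$ and by $\tau_k|u_{mk}|$ for $k>r$. This gives

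$$\mathbb E\|X-\hat UV\|_F^2\le M/4+\|U\|_1/r\le0.251M .$$

By Markov's inequality, the error exceeds $M/2$ with probability at most $0.502$, and $\hat U\notin\mathcal G$ with probability at most $1/4$. Some outcome therefore contradicts Eq. (10). So every factorization has $\|U\|_1\|V\|_F>\delta Mr$, and Eq. (2) completes the proof. □

### A.3. Many Bands

We use the parameters of Eq. (6), with $w\ge r^{-1/50}$ and $r$ sufficiently large. In particular $J=O(\log r)$. For a matrix with $M$ rows, the subscript $j$ selects band $j$, and the subscript $<j$ selects the earlier bands.

Let $\Omega$ be the $M\times M$ diagonal matrix with entry $w_j$ on band $j$. Choose $\Xi$ uniformly from $\{\pm1/\sqrt r\}^{M\times r}$, and put

$$X=\Omega^{3/2}\Xi,\qquad G=\tfrac32\,\Omega^{1/2}\Xi .$$

We will separate the topics of a factorization according to whether $\bar v_k$ is short or long. The coefficients of the short topics and the rows of the long topics admit a small discretization. The coefficients of the long topics do not. We will show that the penalty on those topics pays for a union bound over their coefficients.

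A *skeleton* is a pair $(A,B)$, either of which may be empty, such that:

1) $A$ has $M$ rows, at most $M/24$ columns, entries in $r^{-3/4}\mathbb Z$, and $\|A\|_1\le r^2$;

2) $B$ has $r$ columns, at most $r^{3/2}$ rows, no zero row, and entries in $r^{-5}\mathbb Z\cap[-r,r]$.

The matrix $r^{3/4}A$ is a sum of at most $r^{11/4}$ signed matrix units. For given dimensions there are thus at most $(2M^2+1)^{r^{11/4}}$ choices of $A$, and at most $(2r^6+1)^{r^{5/2}}$ choices of $B$. So there are $\exp(O(r^{11/4}\log r))$ skeletons.

Let $\beta_k$ be the squared norm of row $k$ of $B$, and put $\tau_{jk}=w_j^2/(2\beta_k)$. A matrix $C$ with $M$ rows, and one column for each row of $B$, is *admissible* if its entries in band $j$ and column $k$ lie in $\tau_{jk}\mathbb Z$.

For a skeleton, define

$$\Gamma=\Omega^{-1}AA^T\Omega^{-1}+\tfrac12I,\qquad S_j=\Gamma_{jj}-\Gamma_{j,<j}\Gamma_{<j,<j}^{-1}\Gamma_{<j,j},\qquad H_j=S_j^{-1},$$

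with $S_1=\Gamma_{11}$. These Schur complements satisfy $\frac12I\preceq S_j\preceq\Gamma_{jj}$ and $\prod_j\det S_j=\det\Gamma$.

The first lemma is deterministic. It converts the shortage of columns in $A$ into an excess cost.

**Lemma A.1.** *Every skeleton satisfies*

$$\tfrac94\sum_jw_j\operatorname{tr}H_j+2\|A\|_1\ge\tfrac72W+\tfrac12wM .$$

PROOF. Put $e_j=\frac94\operatorname{tr}H_j+2\|A_j\|_1/w_j-\frac72n$. We must show that $\sum_jw_je_j\ge wM/2$. It suffices to prove that each $e_j\ge0$ and that $\sum_je_j\ge M/2$. Both steps use the fact that the entrywise $\ell_1$ norm is at least the sum of the singular values.

Let $y_1,\dots,y_n$ be the singular values of $A_j/w_j$, padded with zeros. Since $H_j\succeq\Gamma_{jj}^{-1}$,

$$e_j\ge\sum_{i=1}^n\Big(\frac{9/4}{y_i^2+1/2}+2y_i-\frac72\Big)=\sum_{i=1}^n\frac{(y_i-1)^2(2y_i+1/2)}{y_i^2+1/2}\ge0 .$$

Next, apply $1/x\ge1-\log x$ to the eigenvalues of each $2S_j$. This gives

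$$\tfrac94\sum_j\operatorname{tr}H_j\ge\tfrac92\big(M-\log\det(2\Gamma)\big).$$

Let $s_i$ be the nonzero singular values of $\Omega^{-1}A$. There are at most $M/24$ of them, and

$$\sum_je_j\ge M-\sum_i\Big(\tfrac92\log(1+2s_i^2)-2s_i\Big).$$

For $s\ge0$, the tangent to the logarithm at $9$ gives

$$\tfrac92\log(1+2s^2)\le9\log(1+2s)\le9(\log9-1)+1+2s\le12+2s .$$

Hence $\sum_je_j\ge M-12\cdot M/24=M/2$. □

**Lemma A.2.** *There is a choice of $\Xi$ such that, for every skeleton $(A,B)$ and every admissible $C$, the matrix $R=G-\Omega^{-1}CB$ satisfies*

$$\langle R,\Gamma^{-1}R\rangle\ge\tfrac94\sum_jw_j\operatorname{tr}H_j-\|C\|_1-\|B\|_F^2-4r^{1.95}.$$

PROOF. Block Gaussian elimination gives

$$\langle R,\Gamma^{-1}R\rangle=\sum_j\langle G_j-Z_j,H_j(G_j-Z_j)\rangle=\sum_j\big(\langle G_j,H_jG_j\rangle-\Delta_j\big), \tag{11}$$

where

$$Z_j=C_jB/w_j+\Gamma_{j,<j}\Gamma_{<j,<j}^{-1}R_{<j},\qquad\Delta_j=2\langle G_j,H_jZ_j\rangle-\langle Z_j,H_jZ_j\rangle .$$

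The matrix $Z_j$ depends only on the skeleton, on $C_1,\dots,C_j$, and on $\Xi_{<j}$.

*The quadratic terms.* The quantity $\langle\Xi_j,H_j\Xi_j\rangle$ is a quadratic form in $nr$ signs, with matrix $Q=r^{-1}I_r\otimes H_j$. Its trace is $\operatorname{tr}H_j$. Since $H_j\preceq2I$, we have $\|Q\|_{\rm op}\le2/r$ and $\|Q\|_F^2\le4n/r\le r$.

By Eq. (9), a deviation larger than $r^{1.95}$ has probability at most $2e^{-cr^{2.9}/2}$. Take a union bound over all skeletons and bands, and use $\sum_jw_j\le4/3$. With probability $1-o(1)$, every skeleton satisfies

$$\sum_j\langle G_j,H_jG_j\rangle\ge\tfrac94\sum_jw_j\operatorname{tr}H_j-3r^{1.95}. \tag{12}$$

*The terms $\Delta_j$.* Fix a skeleton and $C_1,\dots,C_j$, and condition on $\Xi_{<j}$. The entries of $G_j$ are independent signs multiplied by $\frac32\sqrt{w_j/r}$. Also $\|H_jZ_j\|_F^2\le2\langle Z_j,H_jZ_j\rangle$. Hence, for $\gamma>0$,

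$$\mathbb E\big[e^{2\gamma\langle G_j,H_jZ_j\rangle}\mid\Xi_{<j}\big]\le\exp\Big(\frac{9\gamma^2w_j}r\langle Z_j,H_jZ_j\rangle\Big).$$

With $\gamma_j=r/(9w_j)$, it follows that $\mathbb Ee^{\gamma_j\Delta_j}\le1$. Thus $\Pr(\gamma_j\Delta_j>x)\le e^{-x}$ for every $x$.

Assign to band $i$ of an admissible matrix the nonnegative code length

$$\ell_i(C_i)=\frac r{12w_i}\|C_i\|_1+n\sum_k\psi(\alpha_{ik}),\qquad\alpha_{ik}=\frac{r\tau_{ik}}{12w_i}=\frac{rw_i}{24\beta_k}.$$

By the definition of $\psi$, we have $\sum_{C_i}e^{-\ell_i(C_i)}=1$. Take a union bound over skeletons, over $j$, and over the countably many choices of $C_1,\dots,C_j$. Except with probability $J\exp(O(r^{11/4}\log r)-r^{2.8})=o(1)$, all of them satisfy

$$\gamma_j\Delta_j\le r^{2.8}+\sum_{i\le j}\ell_i(C_i).$$

Divide by $\gamma_j$ and sum over $j$. Since $\sum_{j\ge i}1/\gamma_j\le12w_i/r$, we get

$$\sum_j\Delta_j\le12r^{1.8}+\|C\|_1+\frac{288n}{r^2}\sum_k\beta_k\sum_i\alpha_{ik}\psi(\alpha_{ik}).$$

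For each $k$, the numbers $\alpha_{ik}$ form a geometric sequence of ratio $1/4$. By Eq. (8), the inner sum is less than $9$, however many bands there are. As $288\cdot9<3000$, we conclude that

$$\sum_j\Delta_j\le12r^{1.8}+\|C\|_1+\|B\|_F^2. \tag{13}$$

For large $r$, some $\Xi$ satisfies both Eq. (12) and Eq. (13) for all skeletons and all admissible $C$. Substituting them into Eq. (11) proves the lemma. □

PROOF OF PROPOSITION 5.3. Fix $\Xi$ as in Lemma A.2. Suppose that $X=UV$ with at most $M/24$ topics and

$$\operatorname{pen}(U,V)<3W+wM/4 .$$

Since $wM\le W$, this penalty is at most $4W\le r^2/500$.

Call topic $k$ *long* if $\|\bar v_k\|_2^2>\sqrt r$, and *short* otherwise. Split the factorization accordingly as $UV=U^{s}V^{s}+U^{l}V^{l}$. There are at most $r^{3/2}$ long topics. Because $\Omega^{-1}UV=\Omega^{1/2}\Xi$,

$$2\|G-\Omega^{-1}UV\|_F^2=W/2. \tag{14}$$

*Discretizing the long rows.* Obtain $B$ by truncating each entry of $V^l$ toward zero to a multiple of $r^{-5}$. Each row moves by at most $r^{-4.5}$, so it stays nonzero, and $\|B\|_F\le\|V^l\|_F$. Replacing $V^l$ by $B$ changes $\Omega^{-1}UV$ by at most $w^{-1}\|U\|_1r^{-4.5}\le r^{-2}$ in Frobenius norm. The left side of Eq. (14) therefore increases by at most $1$.

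*Discretizing the coefficients.* Round $U^s$ with step $r^{-3/4}$ to obtain $A$. Round $U^l$ with steps $\tau_{jk}$ to obtain an admissible $C$. By Eq. (7), applied with the row scaling $\Omega^{-1}$, the short topics raise the expected left side of Eq. (14) by at most

$$2w^{-2}\,r^{-3/4}\sqrt r\,\|U^s\|_1\le2r^{1.79}.$$

An entry $u_{mk}$ of a long topic in band $j$ raises it by at most $2w_j^{-2}\tau_{jk}|u_{mk}|\beta_k=|u_{mk}|$. The long topics thus contribute at most $\|U^l\|_1$ in total.

*Comparing the two bounds.* Put $R=G-\Omega^{-1}CB$ and

$$\Psi=2\|R-\Omega^{-1}AV^s\|_F^2+\|V^s\|_F^2+2\|A\|_1+\|C\|_1+\|B\|_F^2 .$$

Rounding preserves expected $\ell_1$ norms. The penalty $2\|U^l\|_1$ therefore covers both $\mathbb E\|C\|_1$ and the rounding error of the long topics, and

$$\mathbb E\Psi\le\operatorname{pen}(U,V)+W/2+1+2r^{1.79}. \tag{15}$$

Fix an outcome with $\Psi\le\mathbb E\Psi$. For large $r$ it has $\|A\|_1\le r^2$, so $(A,B)$ is a skeleton.

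By the ridge regression formula, the minimum over $V^s$ of the first two terms of $\Psi$ is $\langle R,\Gamma^{-1}R\rangle$. Lemmas A.2 and A.1 now give

$$\Psi\ge\tfrac94\sum_jw_j\operatorname{tr}H_j+2\|A\|_1-4r^{1.95}\ge\tfrac72W+\tfrac12wM-4r^{1.95}.$$

Together with Eq. (15), this yields

$$\operatorname{pen}(U,V)\ge3W+wM/2-5r^{1.95}.$$

For large $r$ we have $wM\ge r^{-1/50}n\ge r^{1.98}/4000>20r^{1.95}$. The right side then exceeds $3W+wM/4$, which is a contradiction. □
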